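# Posterior Sampling and the Price of Continuing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process, regret grows with time $T$ at the same rate whether experience comes in episodes or in one unbroken stream. The reward averaging time $\tau$ simply takes the place of the horizon. We show that this fails under partial observability, and we determine by how much. For multi-step revealing POMDPs and well-conditioned predictive state representations, the best episodic regret with polynomial dependence on the model size is known to scale as $T^{2/3}$. We prove that in continuing environments it is $\tilde\Theta((\tau T)^{3/4})$. A variant of Continuing PSRL attains this rate under every prior, with no mixing assumption and no visitation counts. Without any conditioning assumption, the same algorithm learns every environment of rank $S$ and bounded reward averaging time. The minimax regret over that class is $T^{1-\Theta(1/S)}$, whereas any fixed episode length allows $O(\sqrt T)$.

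## 1 Introduction

Most of the theory of exploration in reinforcement learning (RL) concerns episodes, although many agents are never reset. Xu, Dong and Van Roy (2024) proposed a simple bridge between the two settings. Their algorithm, Continuing PSRL, runs posterior sampling (Osband et al., 2013) and redraws its model with probability $p$ at each step. The rule needs no visitation counts, so it is meant for complex environments. Its analysis, however, covers only tabular Markov decision processes (MDPs). Two questions remain. Does random resampling work in complex environments? And is continuing RL in such environments only as hard as episodic RL?

For MDPs, both settings have regret of order $\sqrt T$ (Jaksch et al., 2010; Ouyang et al., 2017), and the sharp rates are known (see Zamir et al., 2026; Goo and Hong, 2026). For partially observed MDPs (POMDPs), the episodic theory is also well developed. Revealing POMDPs, in which a short experiment carries information about the hidden state, can be learned from polynomially many episodes (Liu et al., 2022). So can the larger class of well-conditioned predictive state representations (Zhan et al., 2023; Liu et al., 2023; Chen et al., 2023a). These results give regret $\tilde O(T^{2/3})$. Chen et al. (2023b) proved that no bound with polynomial dependence on the model size has a smaller exponent.

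Much less is known without resets. Even-Dar et al. (2005) obtain asymptotic optimality in connected POMDPs. Jafarnia-Jahromi et al. (2022) bound the regret of posterior sampling given a known observation model and an assumption that the estimates concentrate. Xiong et al. (2022) obtain $\tilde O(T^{2/3})$ regret, and Russo et al. (2025a,b) obtain $\tilde O(\sqrt T)$. These last three papers assume ergodicity and an emission matrix of full column rank. We know of no regret bound for multi-step revealing environments that assumes only a bounded reward averaging time.

In this paper, we answer both questions.

1. Continuing PSRL, with a short random probe before each resampling and a slightly smoothed filter, has regret $\tilde O((\tau T)^{3/4})$ in revealing environments of finite rank.
2. This rate is optimal in both $\tau$ and $T$, already for two-step revealing POMDPs with $O(\log T)$ states. Continuing RL is therefore polynomially harder than episodic RL on the same model class. A gap of this kind was known for adversarial rewards (Dekel et al., 2014), but we know of none for stationary environments.
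3. With no revealing condition, the minimax regret over environments of rank $S$ is $T^{1-\Theta(1/S)}$, and the same algorithm attains it.

The exponent $3/4$ arises as follows. Suppose the agent probes once every $H$ steps, which costs $\tau/H$ per step. It collects $T/H$ probes, so its one-step model error is about $\sqrt{H/T}$. An error can move the hidden state without the agent noticing. We show that this costs about $\sqrt{\tau H}$, the largest loss that can hide in the fluctuations of $H$ rewards. Balancing $\tau/H$ against $\sqrt{\tau H}\sqrt{H/T}$ gives $H=(\tau T)^{1/4}$.

Several tools are borrowed. Random resampling is due to Xu et al. (2024). Appending a random test to a policy is the exploration device of Liu et al. (2022). Our smoothing is the fixed-share update of Herbster and Warmuth (1998). We account for information as in Russo and Van Roy (2016). The first lower bound combines the rarely entered lock and costly revealing action of Chen et al. (2023b) with the machine maintenance model of Girshick and Rubin (1952).

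## 2 Problem Formulation

At time $t=0,1,\dots$ the agent chooses $A_t$ from a set $\mathcal A$ of size $A$. It then observes $O_{t+1}$ in a finite set $\mathcal O$ and receives $R_{t+1}=r(A_t,O_{t+1})\in[0,1]$, where $r$ is known. The history is $\mathcal H_t=(A_0,O_1,\dots,A_{t-1},O_t)$.

We describe environments through their predictions (Jaeger, 2000; Littman et al., 2001). A *predictive state* is a function $x\ge0$ on strings $w=a_1o_1\cdots a_no_n$, of length $|w|=n$, such that $x(\emptyset)=1$ and $\sum_o x(wao)=x(w)$. Thus $x(w)$ is the probability of the observations in $w$ when its actions are taken. Let $\mathcal V$ be the linear span of all predictive states, and define the shift $(B_{ao}z)(w)=z(aow)$. After $(a,o)$, the state $x$ becomes $x^{ao}=B_{ao}x/x(ao)$.

**Definition 2.1 (rank).** An *environment of rank at most $S$* is a pair $\mathcal E=(\mathcal X,x_0)$ with $x_0\in\mathcal X$. Here $\mathcal X$ is a compact convex set of predictive states whose span has dimension at most $S$, and $x^{ao}\in\mathcal X$ whenever $x\in\mathcal X$ and $x(ao)>0$.

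A POMDP with $S$ hidden states has rank at most $S$: take $\mathcal X$ to be the predictive states of all beliefs. We write $x_t$ for the state after $\mathcal H_t$. The environment is drawn from a known prior. We assume that the choices below, such as greedy actions, are made measurably.

Choose a basis $e_1,\dots,e_s\in\mathcal X$ of $\operatorname{span}\mathcal X$ with the largest absolute determinant (Awerbuch and Kleinberg, 2004). By Cramer's rule, every $x\in\mathcal X$ has coordinates $\phi(x)\in[-1,1]^s$. The *center* $c=s^{-1}\sum_ie_i$ therefore satisfies

$$x(w)\le S\,c(w)\qquad\text{for all }x\in\mathcal X\text{ and all }w.\tag{1}$$

When $x(ao)=0$ we set $x^{ao}=c$.

**Revealing environments.** For a seminorm $N$, let $\mathcal TN(z)=\max_a\sum_oN(B_{ao}z)$. Define

$$\Delta_0(z)=|z(\emptyset)|,\qquad \Delta_{n+1}=\mathcal T\Delta_n,\qquad \|z\|=\lim_n\Delta_n(z).$$

Then $\Delta_n(x-x')$ is the largest $\ell_1$ distance that a policy can produce between the $n$-step laws of $x$ and $x'$. It is nondecreasing in $n$, and $\mathcal T\|\cdot\|=\|\cdot\|$. The corresponding distance under $m$ uniformly random actions is given by

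$$|z|_m=A^{-m}\sum_{|w|=m}|z(w)|.$$

**Definition 2.2 (revealing).** For $\alpha\in(0,1]$, an environment is *$(m,\alpha)$-revealing* if $|z|_m\ge\alpha\|z\|$ for all $z\in\operatorname{span}\mathcal X$.

This is the time-homogeneous counterpart of the conditions of Liu et al. (2023) and Chen et al. (2023a). It covers multi-step revealing POMDPs. Let $P_a$ be the transition matrices. Let $\mathbb M$ be the $m$-step emission-action matrix, whose entries are the probabilities of $m$ consecutive observations given the state that emits the first one and the $m-1$ actions between them. If $z$ comes from a signed measure $\mu$ on hidden states, then

$$|z|_m=A^{-m}\sum_a\|\mathbb MP_a\mu\|_1,\qquad \|z\|\le\max_a\|P_a\mu\|_1.\tag{2}$$

So the condition $\sigma_S(\mathbb M)\ge\sigma$ of Liu et al. (2022) gives $\alpha=\sigma/(A^m\sqrt S)$.

**Regret.** Let $\lambda$ be the optimal average reward, whose existence is part of Lemma 3.2. We study the expectation of

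$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}(\lambda-R_{t+1}).$$

**Information.** Let $d$ be any number such that $1+I(\mathcal E;\mathcal H_T)\le d$ for every agent, where $I$ denotes mutual information. For a prior on $M$ environments one can take $d=1+\log M$. Throughout, $C$ denotes a universal constant.

**Lemma 2.3.** For every prior on environments of rank at most $S$, one can take $d=CS^2A|\mathcal O|\log(2SA|\mathcal O|T)$.

The proof is in Appendix B.

## 3 Continuing PSRL with Probes

**Discounted value.** Fix $p\in(0,1)$ and let $\gamma=1-p$. Let $L$ be an independent random length with $\mathbb P(L=n)=p\gamma^n$ for $n\ge0$. The largest expected reward over $L$ steps from $x$ is $V_\gamma(x)=\sup_\pi\mathbb E\sum_{t\ge1}\gamma^tR_t$. It satisfies

$$V_\gamma(x)=\gamma\max_a\sum_ox(ao)\big[r(a,o)+V_\gamma(x^{ao})\big].\tag{3}$$

**Reward averaging time.** Some form of recoverability is needed for sublinear regret. We assume only the bound on value differences that Xu et al. (2024) derive from a bounded reward averaging time.

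**Assumption 3.1.** There is $\tau\ge1$ such that, almost surely, $|V_\gamma(x)-V_\gamma(x')|\le\tau$ for all $x,x'\in\mathcal X$ and all $\gamma\in(0,1)$.

This holds if the average-reward optimality equation has a solution of span at most $\tau/2$ (the argument is that of Wei et al., 2020, Lemma 2). It does not require any policy or filter to mix.

**Lemma 3.2.** Under Assumption 3.1, each environment has a number $\lambda$ such that, for all $x\in\mathcal X$, $\gamma$ and $n$, the optimal expected $n$-step reward from $x$ is within $\tau$ of $n\lambda$, and $|V_\gamma(x)-\gamma\lambda/p|\le\tau$.

The proof is in Appendix B.

**Smoothed controller.** Let $\eta=p^2$. The *controller* of an environment keeps a memory $y\in(1-\eta)\mathcal X+\eta c$. It plays an action $a$ that attains the maximum in (3) at $y$. On observing $o$, it updates

$$y\leftarrow(1-\eta)\,y^{ao}+\eta c.$$

### 3.1 The Algorithm

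Write $x_t^k$ for the state of the sampled environment $\mathcal E^k$ after $\mathcal H_t$, and $c^k$ for its center. For $t\le t_k$, this state is almost surely well defined.

> **Algorithm 1 (Continuing PSRL with probes).**
> **Input:** prior, resampling probability $p$, test length $m$.
> For pseudo-episodes $k=1,2,\dots$:
> 1. Let $t_k$ be the current time. Sample $\mathcal E^k$ from the posterior given $\mathcal H_{t_k}$, and set the memory to $y^k=(1-\eta)x^k_{t_k}+\eta c^k$.
> 2. With probability $p$, go to step 3. Otherwise take one step of the controller of $\mathcal E^k$ and repeat step 2.
> 3. Let $u_k$ be the current time. *Probe* by taking $m+1$ uniformly random actions.

The lengths $L_k=u_k-t_k$ are independent copies of $L$, so the schedule does not depend on the data. As usual for posterior sampling, we take sampling and planning as given and make no claim about their computational cost.

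## 4 Main Results

Let $\iota=\log(4ST^4)$.

**Theorem 4.1.** Suppose the prior is supported on $(m,\alpha)$-revealing environments of rank at most $S$ and satisfies Assumption 3.1. Let $\Gamma=SAd/\alpha^2$. For every $p$, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Regret}(T)]\le C\Big((\tau+m)\,pT+\frac{\iota}{p}\sqrt{\tau\Gamma T}\Big).$$

In particular, with $p=\min\{1/2,\ (\Gamma\iota^2/((\tau+m)T))^{1/4}\}$,

$$\mathbb E[\mathrm{Regret}(T)]\le C\sqrt\iota\;\Gamma^{1/4}\big((\tau+m)T\big)^{3/4}.$$

The number of observations enters only through $d$. The choice $p=T^{-1/4}$ gives the same exponent of $T$ without knowledge of $\tau$, $\alpha$ or $d$.

**Theorem 4.2.** Let $\tau\ge8$ and $T\ge C\tau^3$. There is a prior on $(2,1/27)$-revealing POMDPs with three actions and $O(\log T)$ states and observations, satisfying Assumption 3.1, under which every agent has

$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{(\tau T)^{3/4}}{C\sqrt{\log T}}.$$

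For this prior, Theorem 4.1 gives $O((\tau T)^{3/4}\log T)$. The POMDPs are also two-step revealing in the sense of Liu et al. (2022). Hence a bound of the form $\mathrm{poly}(S,A^m,|\mathcal O|,1/\alpha,\tau,\log T)\,T^\beta$ is achievable if and only if $\beta\ge3/4$. The episodic threshold, with the horizon in place of $\tau$, is $2/3$.

The next two theorems drop the revealing condition.

**Theorem 4.3.** Suppose the prior is supported on environments of rank at most $S$ and satisfies Assumption 3.1. With $m=2S-1$ and $p=\min\{1/2,\ \sqrt{3A}\,(d/T)^{1/(8S)}\}$, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Regret}(T)]\le C(\tau+S)\sqrt A\;d^{1/(8S)}\,T^{1-1/(8S)}.$$

**Theorem 4.4.** For each $S\ge13$ there is $c_S>0$ with the following property. For every $T\ge2$ there is a prior on environments of rank at most $S$, with five actions, two observations and $\tau=1$, under which every agent has

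$$\mathbb E[\mathrm{Regret}(T)]\ge c_S\,\frac{T^{1-8/(S-4)}}{\log T}-2.$$

In Theorem 4.4, every size parameter stays fixed as $T$ grows. An episodic problem of fixed size has finitely many deterministic policies, so a bandit algorithm achieves $O(\sqrt T)$ regret there.

The upper bounds also have worst-case versions. There are finitely many deterministic $T$-step agents, and the bounds hold for every finitely supported prior with $d$ as in Lemma 2.3. By the minimax theorem, some randomized agent meets them in every environment of the class.

## 5 Analysis

We may assume $1/T\le p\le1/(2\tau)$, since otherwise both upper bounds follow from $\mathrm{Regret}(T)\le T$. Let $K$ be the number of pseudo-episodes with $t_k<T$. At most one resampling coin is tossed at each time, so $K\le T$ and $\mathbb E K\le1+pT\le2pT$.

Fix an environment with optimal average reward $\lambda$, and consider its controller. For a string $w$ of length $n$, let $Z(w)=\sum_{i\le n}(r(a_i,o_i)-\lambda)$. Let $W_n(y)$ be the set of strings of length $n$ whose actions are those the controller takes from memory $y$. For $z\in\mathcal V$, define

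$$U(y,z)=\sum_{n\ge0}p\gamma^n\sum_{w\in W_n(y)}z(w)Z(w).$$

When $z$ is a predictive state, possibly of a different environment, this is the expected centered reward that the controller earns from $z$ in $L$ steps. By linearity in $z$,

$$U(y,z)=\gamma\sum_o\Big[z(ao)\big(r(a,o)-\lambda\big)+U(y_o,B_{ao}z)\Big],\qquad |U(y,z)|\le\mathbb E[L\,\Delta_L(z)],\tag{4}$$

where $a$ is the action at $y$ and $y_o$ is the memory after observing $o$. Write $U_k$ and $\lambda_k$ for these objects in $\mathcal E^k$.

Let $\mathcal G_k$ be everything the agent has seen or drawn before sampling $\mathcal E^k$. Its draws depend on $\mathcal E$ only through the history. So **$\mathcal E$ and $\mathcal E^k$ have the same law given $\mathcal G_k$**.

**Lemma 5.1.**
$$\mathbb E[\mathrm{Regret}(T)]\le2(m+1)pT+\frac1p-\mathbb E\sum_{k\le K}U_k(y^k,x_{t_k}).$$

*Proof.* The probes cost at most $(m+1)\mathbb EK$. Running the last controller until it stops adds at most $1/p$ steps in expectation. The event $\{t_k<T\}$ belongs to $\mathcal G_k$, and $L_k$ is independent of $(\mathcal G_k,\mathcal E,\mathcal E^k)$. Hence $\mathbb E\sum_{k\le K}L_k(\lambda-\lambda_k)=0$. Finally, given $(\mathcal G_k,\mathcal E,\mathcal E^k)$, the sum $\sum_{t_k\le t<u_k}(R_{t+1}-\lambda_k)$ has mean $U_k(y^k,x_{t_k})$. ∎

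The next lemma is the source of the exponent $3/4$. The second part of (4) only shows that $U(y,\cdot)$ is $1/p$-Lipschitz. Smoothing improves the constant to about $\sqrt{\tau/p}$. For $\xi\in\operatorname{span}\mathcal X$, let

$$[\xi]=\inf\{b+b':\ \xi=bx-b'x',\ \ b,b'\ge0,\ \ x,x'\in\mathcal X\}.$$

This is a norm that equals one on $\mathcal X$ and satisfies $\|\xi\|\le[\xi]$ and $\sum_o[B_{ao}\xi]\le[\xi]$.

**Lemma 5.2 (robustness).** Let $D=14\sqrt{\tau\iota/p}$.

(i) For every memory $y$ and every $\xi\in\operatorname{span}\mathcal X$, we have $|U(y,\xi)|\le D\|\xi\|+[\xi]/T$.

(ii) If $x\in\mathcal X$ and $y=(1-\eta)x+\eta c$, then $U(y,x)\ge-6\tau$.

*Proof.* Let $Q$ be the law of the controller's trajectory from $y_0=y$ when each observation is drawn from the current memory, with probabilities $y_t(A_t\,\cdot)$. Each update keeps weight $1-\eta$ on the exact conditional state. Induction on the length gives

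$$Q(w)\ge(1-\eta)^n\,y(w)\qquad(w\in W_n(y)).\tag{5}$$

Let $v=V_\gamma-\gamma\lambda/p$. Both $|v|$ and the oscillation of $v$ are at most $\tau$. Mixing a state with weight $\eta$ on $c$ changes $v$ by at most $\eta/p=p$. By (3), the drift

$$\delta_t=\mathbb E_Q\big[R_{t+1}-\lambda+v(y_{t+1})-v(y_t)\mid\text{past}\big]$$

is within $p$ of $pv(y_t)/\gamma$. Thus $|\delta_t|\le3p\tau$.

Let $Z_n$ be the centered reward of the first $n$ steps. Then

$$M_n=Z_n+v(y_n)-v(y_0)-\sum_{t<n}\delta_t$$

is a $Q$-martingale, and $|Z_n-M_n|\le\tau+3p\tau n$. Over a block of at most $\lceil\tau\rceil$ steps, $M$ changes by at most $2\tau+\tau+6p\tau^2\le6\tau$. Azuma's inequality, applied to at most $n/\tau+1$ such blocks, gives

$$Q(|Z_n|>b_n)\le2e^{-\iota},\qquad b_n=\tau+3p\tau n+6\sqrt{2\tau(n+\tau)\iota}.$$

Jensen's inequality and $\tau\le1/(2p)$ give $\mathbb Eb_L\le D$.

For (i), the strings with $|Z(w)|\le b_{|w|}$ contribute at most $\mathbb E[b_L]\,\|\xi\|$. For the other strings, use (1), $y\ge\eta c$ and (5) to get

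$$|\xi(w)|\le[\xi]\,\frac S\eta\,(1-\eta)^{-n}Q(w).$$

We have $|Z(w)|\le n$ and $\mathbb E[L(1-\eta)^{-L}]=(1+p)/p\le2/p$. So these strings contribute at most $4Sp^{-3}e^{-\iota}[\xi]\le[\xi]/T$.

For (ii), the martingale gives $|\mathbb E_QZ_L|\le4\tau$. By (5), $Q(w)\ge(1-\eta)^{n+1}x(w)$, so the two $n$-step laws are within $(n+1)\eta$ in total variation. Since $Z_n$ lies in an interval of length $n$, the two expectations of $Z_L$ differ by at most $\eta\,\mathbb E[L(L+1)]\le2$. ∎

We now compare the sampled environment with the true one. Let $|\cdot|_+=\mathcal T|\cdot|_m$. This seminorm dominates both $|z|_m$ and $\sum_o|z(ao)|$, and it equals one on predictive states. Define the *model error*

$$N_k(z)=\min_{\xi\in\operatorname{span}\mathcal X^k}\Big\{|z-\xi|_++\frac{[\xi]}T\Big\},$$

where $[\cdot]$ is taken in $\mathcal E^k$. It measures how well some vector of the sampled model reproduces the short-run predictions of $z$. It is a seminorm, and it is at most one on predictive states.

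**Lemma 5.3 (value decomposition).** If $\mathcal E^k$ is $(m,\alpha)$-revealing, then

$$-U_k(y^k,x_{t_k})\le6\tau+\frac D\alpha\bigg(4\,\mathbb E\Big[\sum_{t=t_k}^{u_k}N_k(x_t)\,\Big|\,\mathcal G_k,\mathcal E,\mathcal E^k\Big]+|x_{t_k}-x^k_{t_k}|_++\frac1T\bigg).$$

*Proof.* Write $U=U_k$ and $N=N_k$, and condition as in the statement. Lemma 5.2(i) and the revealing condition give

$$|U(y,\zeta)|\le\frac D\alpha\Big(|\zeta|_m+\frac{[\zeta]}T\Big)\qquad(\zeta\in\operatorname{span}\mathcal X^k).\tag{6}$$

For a true state $x$, let $\xi_x$ attain $N(x)$, and put $\Phi(y,x)=U(y,x-\xi_x)$. Let $a$ be the action at $y$. By (4),

$$\Phi(y,x)=\gamma\sum_o\Big[(x-\xi_x)(ao)\big(r(a,o)-\lambda_k\big)+U(y_o,\zeta_o)+x(ao)\,\Phi(y_o,x^{ao})\Big],$$

where $\zeta_o=x(ao)\,\xi_{x^{ao}}-B_{ao}\xi_x$ lies in $\operatorname{span}\mathcal X^k$.

The first terms sum to at most $N(x)$ in absolute value. For the second terms, bound $[\zeta_o]$ from its definition, and bound $|\zeta_o|_m$ using

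$$\zeta_o=x(ao)(\xi_{x^{ao}}-x^{ao})+B_{ao}(x-\xi_x).$$

This gives

$$\sum_o\Big(|\zeta_o|_m+\frac{[\zeta_o]}T\Big)\le N(x)+\sum_ox(ao)N(x^{ao}).$$

The function $\Phi$ is bounded, because $[\xi_x]\le T$. So we can apply (6) and iterate along the true trajectory. Since $\mathbb P(L\ge n)=\gamma^n$ and $D/\alpha\ge1$,

$$|\Phi(y^k,x_{t_k})|\le\frac{3D}\alpha\,\mathbb E\sum_{t=t_k}^{u_k}N(x_t).$$

Finally, with $x=x_{t_k}$ and $x'=x^k_{t_k}$,

$$U(y^k,x)=U(y^k,x')+U(y^k,\xi_x-x')+\Phi(y^k,x).$$

The first term is at least $-6\tau$ by Lemma 5.2(ii). By (6), the second is at most $\frac D\alpha\big(N(x)+|x-x'|_++1/T\big)$ in absolute value. ∎

The probes begin at times that ignore the data, so they sample the visited states without bias. This controls both kinds of error. The proof of the next lemma is in Appendix A and does not use the revealing condition.

**Lemma 5.4.**
$$\mathbb E\sum_{k\le K}|x_{t_k}-x^k_{t_k}|_+\le\sqrt{32AdT},\qquad \mathbb E\sum_{k\le K}\sum_{t=t_k}^{u_k}N_k(x_t)\le\sqrt{140\,SAd\,\iota\,T/p}.$$

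*Proof of Theorem 4.1.* Lemmas 5.1, 5.3 and 5.4 bound the expected regret by

$$2(6\tau+m+1)pT+\frac1p+\frac{14}\alpha\sqrt{\frac{\tau\iota}p}\Big(4\sqrt{140\,SAd\,\iota\,T/p}+\sqrt{32AdT}+1\Big).$$

This proves the first claim. Substituting $p$ proves the second, which is trivial when the minimum defining $p$ equals $1/2$. ∎

### 5.1 Environments That Are Not Revealing

Two probabilistic automata with $n$ states in total are equivalent if they agree on all strings shorter than $n$ (see Paz, 1971). We need a version that tolerates error and involves no condition number.

**Lemma 5.5.** Let $\mathcal W\subset\mathcal V$ be an $n$-dimensional subspace that contains a predictive state and is invariant under every $B_{ao}$. For all $z\in\mathcal W$, $h\ge0$ and $\epsilon\in(0,1]$,

$$\Delta_h(z)\le(3/\epsilon)^{n-1}\Delta_{n-1}(z)+2\epsilon h\|z\|.$$

*Proof.* We build strictly decreasing subspaces $\mathcal U_j\subset\mathcal W$ whose distance functions $\rho_j(z)=\min_{u\in\mathcal U_j}\|z-u\|$ satisfy $\rho_j\le(3/\epsilon)^j\Delta_j$ on $\mathcal W$. Start with $\mathcal U_0=\{z\in\mathcal W:z(\emptyset)=0\}$. Subtracting a multiple of a predictive state shows that $\rho_0\le\Delta_0$. Note that $\mathcal T\rho_j\le\|\cdot\|$ for every $j$.

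Suppose some $u\in\mathcal U_j$ has $\|u\|=1$ and $\mathcal T\rho_j(u)>\epsilon$. By the Hahn–Banach theorem, there is a linear functional $f$ on $\mathcal W$ with $|f|\le\mathcal T\rho_j$ and $f(u)>\epsilon$. Put $\mathcal U_{j+1}=\mathcal U_j\cap\ker f$.

Given $z$, let $z'$ be a nearest point of $\mathcal U_j$. Then $|f(z')|\le\mathcal T\rho_j(z)+\rho_j(z)$, and $z'-f(z')u/f(u)\in\mathcal U_{j+1}$. Hence

$$\rho_{j+1}\le\rho_j+\frac{\mathcal T\rho_j+\rho_j}\epsilon\le(3/\epsilon)^{j+1}\Delta_{j+1}.$$

The construction stops at some $j\le n-1$. At that point, $\rho=\rho_j$ satisfies $\mathcal T\rho(u)\le\epsilon\|u\|$ on $\mathcal U_j$. A nearest point $z'$ has $\|z'\|\le2\|z\|$, so

$$\mathcal T\rho(z)\le\|z-z'\|+\epsilon\|z'\|\le\rho(z)+2\epsilon\|z\|.$$

Since $\mathcal U_j\subset\mathcal U_0$, we have $\Delta_0\le\rho$. Induction on $h$ now gives $\Delta_h\le\rho+2\epsilon h\|\cdot\|$. ∎

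*Proof of Theorem 4.3.* The vector $z=x_{t_k}-x^k_{t_k}$ has norm at most two. It lies in $\operatorname{span}\mathcal X+\operatorname{span}\mathcal X^k$, which is invariant and has dimension at most $2S=m+1$. Apply (4) and Lemma 5.5 with $\epsilon=p^2$. Since $\Delta_m\le A^m|\cdot|_m$ and $\mathbb EL^2\le2/p^2$,

$$|U_k(y^k,z)|\le p^{-1}(3A/p^2)^m|z|_++8.$$

Lemmas 5.1, 5.2(ii) and 5.4 then bound the expected regret by

$$2(6\tau+m+9)pT+p^{-1}+p^{-1}(3A/p^2)^{2S-1}\sqrt{32AdT}.$$

The theorem is trivial when $p=1/2$. Otherwise $p^{4S}=(3A)^{2S}\sqrt{d/T}$, and the last two terms sum to at most $3pT$. ∎

## 6 Hard Environments

Both lower bounds concern Bayesian regret, so it suffices to consider deterministic agents.

### 6.1 A Machine That Fails Silently: Proof of Theorem 4.2

The agent operates a machine that occasionally suffers a small, hidden loss of output. A password prevents every failure. Short of guessing it outright, the agent can learn the password only from costly service reports.

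Set

$$\tau_0=\frac\tau8,\quad \ell=1+\lceil\log_2 8T\rceil,\quad H=\lceil(\ell^2\tau_0T)^{1/4}\rceil,\quad g=\frac1{10}\sqrt{\frac{\tau_0}H},\quad q=\frac\ell H\sqrt{\frac{\tau_0}H},\quad n=\Big\lfloor\frac T{3H}\Big\rfloor.$$

If $T\ge C\tau^3$ with $C$ large, then $H\ge64\tau_0$, $H\ge4\ell$ and $n\ge\max\{128\sqrt{H/\tau_0},\,10^4\}$.

**The environment.** The password $\theta$ is uniform on $\{0,1\}^{\ell-1}$. The actions are $0$, $1$ and *service*. The machine is either working or down.

A working state has a visible clock $i\in\{0,\dots,\ell-1\}$, a visible bit $b$, and a hidden condition: *good*, *locked*, *doomed* or *failed*. At clock $0$ the condition is good or failed. Actions $0$ and $1$ have the following effects.

- With probability $1/\tau_0$ the bit is redrawn. Its new mean is $1/2-g$ if the condition is failed, and $1/2$ otherwise.
- At clock $0$, good becomes locked with probability $q$.
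- At clock $i\ge1$, locked becomes doomed unless the action is $\theta_i$. After this check at clock $\ell-1$, locked becomes good and doomed becomes failed.
- The clock advances modulo $\ell$. One full cycle is a *round*.

Servicing a working machine sends it to one of four visible down states, each of which displays a report. The report names the true condition with probability $5/8$ and each other condition with probability $1/8$. A down machine ignores actions. With probability $1/\tau_0$ it restarts with $i=b=0$ in good condition, which is also the initial state. We set $b=0$ in down states, and the reward is $R_t=b_t$.

The current observation and the observation that follows a service determine any signed measure on states. The $4\times4$ report matrix has inverse $2I-\frac14\mathbf 1\mathbf 1^\top$, whose $\ell_1$ operator norm is less than $3$. So $\|\mathbb M\mu\|_1\ge\|\mu\|_1/3$ for $m=2$, and (2) gives $\alpha=1/27$.

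**Regret as a sum of costs.** Let $\psi=\tau_0b$ in working states and $\psi=-\tau_0/2$ in down states. Define

$$\kappa_t=\tfrac12-b_t-\mathbb E[\psi_{t+1}-\psi_t\mid\text{state and action at time }t].$$

A direct computation gives three cases:

- $\kappa_t=g$ when a failed machine receives action $0$ or $1$;
- $\kappa_t=\frac{1+\tau_0}2+(\tau_0-1)b_t\in[\tau_0/2,\,2\tau_0]$ when a working machine is serviced;
- $\kappa_t=0$ otherwise.

By telescoping, for every policy, initial belief and horizon $h$,

$$\Big|\mathbb E\sum_{t<h}\big(\tfrac12-R_{t+1}\big)-\mathbb E\sum_{t<h}\kappa_t\Big|\le3\tau_0.\tag{7}$$

Servicing once and then entering $\theta$ in every round has total cost at most $2\tau_0$. Thus $\lambda=1/2$ and $V_\gamma-\gamma/(2p)\in[-5\tau_0,3\tau_0]$. Assumption 3.1 follows.

**Cost without the password.** Let $\mathbb P_0$ be the law of a reference machine in which good becomes doomed, instead of locked, at clock $0$. Actions $0$ and $1$ are then interchangeable. Consider $n$ consecutive windows of $3H$ steps. Let $Y_j$ be the cost of window $j$, capped at $gH$. Note that $gH\ge\tau_0/2$. We claim that, conditionally on the entire past including hidden states,

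$$\mathbb E_0Y_j\ge\tau_0/160.\tag{8}$$

Couple the window with a *passive* run in which the machine is never serviced. Let $E$ be the event that the agent, shown the passive observations, would service a working machine during the window. On $E$ we have $Y_j\ge\tau_0/2$. Off $E$, the two runs agree. So (8) holds if $\mathbb P_0(E)\ge1/16$. It also holds if the window starts doomed or failed, since then $Y_j=gH$ off $E$.

In the remaining case, measure time from the start of the window. Let $s$ be the first working time and $f$ the first failed time of the passive run. By Markov's inequality, $\mathbb P_0(s\le H)\ge1/2$. If $s\le H$, at least $H/(2\ell)$ full rounds fit between $s$ and $2H$. Hence

$$\mathbb P_0(f\le2H\mid s)\ge\frac{qH}{4\ell},\qquad \mathbb P_0(f\le3H\mid s)\le\frac{3qH}\ell\le\frac12.$$

Given $s$, the failure time affects the observations only through redraws of the bit. By convexity of KL divergence, the law of the observations given any value of $f$ has divergence at most $3H\cdot4g^2/\tau_0=0.12$ from their law given $f>3H$. Pinsker's inequality yields

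$$\mathbb P_0(E\mid s,f)\le\mathbb P_0(E\mid s,\,f>3H)+\tfrac14\le2\,\mathbb P_0(E\mid s)+\tfrac14.$$

Therefore

$$\mathbb P_0(E^c,\ f\le2H)\ge\frac{qH}{4\ell}\Big(\frac38-2\,\mathbb P_0(E)\Big)\ge\frac1{16}\sqrt{\frac{\tau_0}H}.$$

On this event $Y_j=gH=\sqrt{\tau_0H}/10$, which proves (8).

Let $G=n\tau_0/640$, so that $G\ge2gH$. Since $e^{-u}\le1-u/2$ on $[0,1]$, inequality (8) gives $\mathbb E_0\exp(-\sum_jY_j/(gH))\le\exp(-2G/(gH))$. By Markov's inequality,

$$\mathbb P_0\Big(\sum_{t<T}\kappa_t\ge G\Big)\ge1-e^{-2}.\tag{9}$$

**The password stays hidden.** Let $\mathbb P_\theta$ be the law given $\theta$. For the analysis only, add to the history the indicator that the machine is failed at each time. This record determines the costs. Stop it at the first of three moments: time $T$, the moment the total cost reaches $G$, or the moment the agent is about to complete a round that spells $\theta$.

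Until then, the next entry of the record has the same conditional law under $\mathbb P_0$ and $\mathbb P_\theta$, except at a service. Indeed, at a positive clock, a machine that has not failed is good with conditional probability $1-q$ under both laws. Otherwise it is doomed under $\mathbb P_0$, and locked or doomed under $\mathbb P_\theta$. Under both laws it then fails at the end of any round that does not spell $\theta$.

At a service, the two laws of the report differ by at most $q/2$ in each of two entries, and all entries are at least $1/8$. Their $\chi^2$ divergence, and so their KL divergence, is at most $4q^2$. The stopped record contains at most $2G/\tau_0+1\le n/160$ services of a working machine. Its KL divergence is thus at most

$$\frac{q^2n}{40}\le\frac{\ell^2\tau_0T}{120H^4}\le\frac1{120},$$

and its two laws are within $1/15$ in total variation.

Under $\mathbb P_0$, the probability of spelling $\theta$ before time $T$, averaged over $\theta$, is at most $T2^{1-\ell}\le1/8$. Together with (9), this shows that under the prior the total cost reaches $G$ with probability at least

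$$1-e^{-2}-\tfrac18-\tfrac1{15}>\tfrac12.$$

By (7), the expected regret is at least $G/2-3\tau_0$. This is at least a constant multiple of $\tau T/H$, which proves the theorem. ∎

### 6.2 A Lock with Real-Valued Keys: Proof of Theorem 4.4

Let $n=\lfloor(S-1)/4\rfloor$ and $\delta=(2T)^{-2/n}/36$. Draw $\theta$ uniformly from $[0,1]^n$. The hidden states are $(j,s)$ with $1\le j\le n$ and $s\in[0,1]$, the states $j^+$ with $1\le j\le n$, and a *dead* state, which is initial. The five actions work as follows.

- Actions $a\in\{0,1\}$ send $(j,s)$ to $(j,(s+a)/2)$ and fix all other states.
- *Test* sends $(j,s)$ to $j^+$ with probability $\delta$, to dead with probability $(s-\theta_j)^2/2$, and to $(j,0)$ otherwise. It fixes all other states.
- *Next* sends $j^+$ to $(j+1,0)$ if $j<n$, and sends every other state to dead.
- *Reset* sends every state to $(1,0)$.

The observation equals the reward. It is $1$ when *next* is played in $n^+$, and $0$ otherwise.

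**Rank and averaging time.** The first action outside $\{0,1\}$ erases $s$. So the probability of any string from $(j,s)$ is a polynomial in $s$ of degree at most two. The convex hull of the predictive states therefore spans at most $4n+1\le S$ dimensions.

Resetting at once is optimal in the dead state and has the same value from every state. At most one reward can precede the first reset. Hence $V_\gamma(\text{dead})\le V_\gamma(x)\le1+V_\gamma(\text{dead})$, and Assumption 3.1 holds with $\tau=1$.

**The optimal average reward.** An agent that knows $\theta$ can move $s$ from $0$ to within $\delta$ of $\theta_j$ in $\lceil\log_2(1/\delta)\rceil$ steps. After $\lceil1/\delta\rceil$ such tests, it has reached $j^+$ with probability at least $\frac23(1-e^{-1})>0.4$. Doing this for each $j$ and then resetting shows that

$$\lambda\ge c'_S\,\delta/\log(1/\delta)$$

for every $\theta$, where $c'_S>0$ depends only on $S$.

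**A learning agent.** Until its first reward, the agent follows a fixed sequence of actions. After each reset, this sequence fixes the values $s_1,s_2,\dots$ tested at each stage $j$. For $i\ge1$,

$$\int_0^1\exp\Big(-\tfrac12\sum_{l\le i}(s_l-\theta_j)^2\Big)\,d\theta_j\le\sqrt{2\pi/i}.$$

So the probability of passing stage $j$, averaged over $\theta_j$, is at most

$$\delta+\delta\sum_{i\ge1}e^{-\delta i}\sqrt{2\pi/i}\le\delta+\pi\sqrt{2\delta}\le6\sqrt\delta.$$

The coordinates of $\theta$ are independent, and there are at most $T$ resets. The probability of receiving any reward is therefore at most $T(6\sqrt\delta)^n=1/2$.

By Lemma 3.2, the expected total reward given $\theta$ is at most $\mathbb P_\theta(\text{some reward})\,(T\lambda+2)$. The expected regret is thus at least $\frac12T\inf_\theta\lambda-2$. Since $2/n\le8/(S-4)$, the theorem follows. ∎

## 7 Conclusion

Random resampling carries posterior sampling well beyond tabular MDPs. With short probes and a smoothed filter, it learns every finite-rank environment with bounded reward averaging time. Over revealing environments, its regret is optimal in $\tau$ and $T$ up to logarithmic factors. That optimal rate, $(\tau T)^{3/4}$, is strictly worse in $T$ than the episodic one. The reason is that $\tau$ bounds the cost of a setback the agent knows about, while an unnoticed setback can cost much more.

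We have not shown that the dependence on $S$, $A$ and $\alpha$ in Theorem 4.1 is optimal. The constants in the exponents of Theorems 4.3 and 4.4 also do not match.

## A Bounding the Sum of Model Errors

We prove Lemma 5.4.

**Information in the probes.** Let $\bar x_t=\mathbb E[x_t\mid\mathcal H_t]$ and $\varepsilon_k=|x_{u_k}-\bar x_{u_k}|_+$. The chain rule for mutual information gives

$$\mathbb E\sum_{t<T}\mathrm{KL}\big(x_t(A_t\,\cdot)\,\|\,\bar x_t(A_t\,\cdot)\big)=I(\mathcal E;\mathcal H_T).$$

Condition on $\mathcal E$ and on everything up to the start of probe $k$. The expected sum of these divergences over the probe equals the KL divergence between the laws of the whole probe under $x_{u_k}$ and $\bar x_{u_k}$. Each first action has probability $1/A$, so Pinsker's inequality shows that this divergence is at least $\varepsilon_k^2/(2A)$.

Whether a probe ends by time $T$ is known when it starts. Every probe with $k<K$ does so, and $\varepsilon_K\le2$. Hence

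$$\mathbb E\sum_{k\le K}\varepsilon_k^2\le2A\,I(\mathcal E;\mathcal H_T)+4\le4Ad.\tag{10}$$

For a $\mathcal G_k$-measurable time $t\le t_k$, the states $x_t$ and $x_t^k$ have the same law given $\mathcal G_k$. Therefore

$$\mathbb E\big[|x_t-x_t^k|_+^2\mid\mathcal G_k\big]\le4\,\mathbb E\big[|x_t-\bar x_t|_+^2\mid\mathcal G_k\big].\tag{11}$$

**First bound.** The event $u_k=t_k$ has probability $p$, independently of $(\mathcal G_k,\mathcal E)$. So (10) and (11) give

$$\mathbb E\sum_{k\le K}|x_{t_k}-x^k_{t_k}|_+^2\le16Ad/p.$$

The Cauchy–Schwarz inequality and $\mathbb EK\le2pT$ prove the first bound.

**Second bound.** Let $\beta_k=1+\sum_{j<k}N_k(x_{u_j})^2$. Taking $\xi=x^k_{u_j}$ in the definition of $N_k$ shows that, for $k\le K$,

$$\beta_k\le3+2\sum_{j<k}|x_{u_j}-x^k_{u_j}|_+^2.$$

Given $\mathcal E$ and everything up to $u_j$, the expected number of $k>j$ with $t_k<T$ is at most $2pT$. So (10) and (11) yield

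$$\mathbb E\sum_{k\le K}\beta_k\le2pT\,(3+32Ad)\le70\,pTAd.\tag{12}$$

We next use the elliptical potential argument (Abbasi-Yadkori et al., 2011), in the coordinates $\phi$ of the true environment. Put

$$\Sigma_k=\frac1SI+\sum_{j<k}\phi(x_{u_j})\phi(x_{u_j})^\top,\qquad \omega_k(x)^2=\min\{1,\ \phi(x)^\top\Sigma_k^{-1}\phi(x)\}.$$

For $x\in\mathcal X$, let $\nu=\Sigma_k^{-1}\phi(x)$ and $\chi_j=\phi(x_{u_j})^\top\nu$. Then

$$x=\sum_{j<k}\chi_jx_{u_j}+\frac1S\sum_i\nu_ie_i,\qquad \sum_{j<k}\chi_j^2+\frac{\|\nu\|_2^2}S=\phi(x)^\top\Sigma_k^{-1}\phi(x).$$

The seminorm $N_k$ is at most one on $\mathcal X$. The triangle and Cauchy–Schwarz inequalities thus give

$$N_k(x)\le\omega_k(x)\sqrt{\beta_k}.$$

Since $\min\{1,u\}\le2\log(1+u)$, the matrix determinant lemma gives

$$\sum_{k\le K}\omega_k(x_{u_k})^2\le2\log\det(S\Sigma_{K+1})\le2S\log(1+ST)\le2S\iota.$$

Because $\mathbb P(L_k=n)=p\,\mathbb P(L_k\ge n)$, a bound at the probed states extends to all states that the controllers visit:

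$$\mathbb E\sum_{k\le K}\sum_{t=t_k}^{u_k}\omega_k(x_t)^2=\frac1p\,\mathbb E\sum_{k\le K}\omega_k(x_{u_k})^2\le\frac{2S\iota}p.$$

By (12) and $\mathbb E[L_k+1]=1/p$, we also have $\mathbb E\sum_{k\le K}(L_k+1)\beta_k\le70\,TAd$. One more application of the Cauchy–Schwarz inequality proves the second bound. ∎

## B Supporting Lemmas

### B.1 Proof of Lemma 2.3

In the basis $(e_i)$, the vector $x_0$ and the matrices of the $B_{ao}$ have entries in $[-1,1]$. Partition the environments by their dimension and by a grid of width $\epsilon$ on these entries. There are at most $S\lceil2/\epsilon\rceil^{S^2A|\mathcal O|+S}$ cells.

Take two environments in one cell, and let $\Psi$ be the linear map with $\Psi e_i=e_i'$. Then $\|\Psi x_0-x_0'\|\le S\epsilon$. For $x\in\mathcal X$, we also have $(\Psi x)(\emptyset)=1$ and $\|\Psi B_{ao}x-B_{ao}\Psi x\|\le S^2\epsilon$. Induction on $n$ gives

$$\Delta_n(x-\Psi x)\le n|\mathcal O|S^2\epsilon\qquad(x\in\mathcal X).$$

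So under any agent, the two laws of $\mathcal H_T$ are within $\delta=T|\mathcal O|S^2\epsilon$ in total variation. Each law is then also within $\delta$ of the mixture over its cell.

By Fano's inequality applied to a maximal coupling, two such laws have entropies within $\delta T\log(A|\mathcal O|)+\log2$ of each other. This bounds $I(\mathcal E;\mathcal H_T\mid\text{cell})$. Take $1/\epsilon=T^2S^2|\mathcal O|\log(2A|\mathcal O|)$ and add the logarithm of the number of cells. ∎

### B.2 Proof of Lemma 3.2

By (3), for every $x\in\mathcal X$,

$$\max_a\sum_ox(ao)\big[r(a,o)+V_\gamma(x^{ao})\big]-V_\gamma(x)=\frac p\gamma V_\gamma(x).$$

The right side lies in the interval $J_\gamma=\frac p\gamma[\inf_{\mathcal X} V_\gamma,\ \sup_{\mathcal X} V_\gamma]$, whose length is at most $p\tau/\gamma$. By telescoping, the optimal $n$-step reward from $x$ lies in $nJ_\gamma+[-\tau,\tau]$.

Every limit point of the optimal $n$-step reward divided by $n$ therefore lies in all the intervals $J_\gamma$. Their lengths tend to zero as $\gamma\to1$, so they have exactly one common point $\lambda$. Letting $\gamma\to1$ with $n$ fixed proves the first claim. The inclusion $\lambda\in J_\gamma$ proves the second. ∎
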